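# The Minimax Value of Loss Feedback in Activation-Maintained Subspaces for Zeroth-Order Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation-informed zeroth-order (ZO) methods such as AIM-ZO perturb a layer with $p$ outputs inside a maintained subspace of width $K$. With $N$ evaluations per step, Gaussian sampling in this subspace has squared cosine of order $N/(pK)$ with the gradient. AIM-ZO's analysis assumes more: over a window of $T$ steps, the gradients lie near a hidden subspace of rank $r\le K$. **We determine how much any use of loss feedback can gain from this structure.** Consider one layer, a fixed maintained basis, exact directional derivatives, $13\le N\le p$, and a gradient sequence chosen in advance with relative residual at most $\varepsilon\in(0,1)$. Up to constants depending only on $\varepsilon$, the minimax mean squared cosine is

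$$
\frac{N}{pK}\,\min\left\{\frac Kr,\;1+\frac{N\sqrt T}{r}+\frac{NT\sqrt{\min(N,r)}}{r^2}\right\}.
$$

The impossibility bound covers all adaptive methods, even when activation tracking is perfect. A sketched power method attains it. We also show that, for $p\ge2N+4$, adapting AIM-ZO's widths and column sampling gains at most a constant factor in the worst case. Finally, if gradients may react to earlier queries and $N\le r$, no method can guarantee a mean cosine above order $\sqrt{N/(pK)}$ in windows shorter than order $Kr^2/N^2$.

## 1 Introduction

ZO fine-tuning replaces backpropagation with loss evaluations at perturbed weights. **MeZO** (Malladi et al., 2023) perturbs isotropically, so its squared alignment with the gradient is inversely proportional to the number of parameters. **AGZO** (Lin et al., 2026) and **AIM-ZO** (Xie et al., 2026) perturb inside a subspace computed from activations. For a $p\times d$ layer, this replaces the dimension $pd$ by $pK$.

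The analysis of AIM-ZO involves two subspaces. Gradients in a window share a rank-$r$ subspace, and activations identify a width-$K$ subspace that covers it. Its diagnostics use $r=8$ and $K=128$. Knowing the smaller subspace would improve squared alignment by another factor $K/r$. However, **1)** the activations need not reveal that subspace, and **2)** each gradient is seen through only $N$ scalars before it changes. Xie et al. leave the use of loss feedback to adapt widths and tail sampling as future work. We study the general question:

> ***How far can loss feedback improve alignment inside a maintained subspace?***

We work with one layer, a fixed basis, exact directional derivatives, $13\le N\le p$, and a fixed residual level $\varepsilon\in(0,1)$. In this model we prove three results.

- **A sharp rate.** For gradient sequences chosen in advance, we determine the minimax mean squared cosine in $p,K,r,N,T$, with no logarithmic gap (Theorem 1). The gain is constant while $N\sqrt T\le r$. It then grows as $\sqrt T$, and then linearly in $T$, until it reaches $K/r$.
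- **A limit on width adaptation.** For $p\ge2N+4$, every rule for choosing AIM-ZO's active columns has mean squared cosine $O(N/(pK))$ on one explicit sequence. On that sequence, the optimal method does better by a factor of order at least $\min(K,NT)$ (Proposition 1).
- **A limit under reactive gradients.** Suppose gradients may depend on earlier queries and $T\lesssim Kr^2/(N\min(N,r))$. For $N\le K$, no method can guarantee a gain above order $\sqrt{1+N/r}$ in mean cosine (Theorem 2).

## 2 Related Work

**Activation-Informed Perturbations.** Lin et al. (2026) compute the expected cosine of a Gaussian perturbation in a fixed subspace. Xie et al. (2026, Proposition 2) extend this to shared and sampled columns. Hübotter et al. (2026) derive perturbation covariances from the activation spectrum by maximizing a response surrogate. These results concern particular sampling families at one step.

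**Subspaces Learned from Losses.** ASEBO (Choromanski et al., 2019) and AdaSub-ZO (Tong and Chen, 2026) learn perturbation spaces from function values. Our impossibility bounds apply to all such methods within our model. We know of no earlier minimax characterization for a window of matrix gradients with a shared row space.

**Adaptive Sensing and Bandit PCA.** Kacham and Woodruff (2023) bound the rounds and measurements needed to recover one low-rank matrix. Saad-Falcon et al. (2026) find the minimax error for one eigenvector from two adaptive measurements per Gaussian sample. Blanchard et al. (2026) settle the regret of bandit PCA up to logarithms. Our target is the current matrix, and the attainable correlation is typically small. The intermediate regimes of Theorem 1 occur before any hidden direction is recovered. The reactive construction in Theorem 2 borrows from Blanchard et al. the idea of suppressing directions that the learner has found.

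**Proof Techniques.** We bound mutual information by Fisher information as in Aras et al. (2019). Keskin et al. (2026) apply that comparison to adaptive transcripts. Our conditioning step resembles the correlation rounding of Raghavendra and Tan (2012). The exponential moment in Lemma 7 is a variant of self-normalized bounds (Abbasi-Yadkori et al., 2011). The method builds on randomized range finding (Halko et al., 2011) and on power iteration with bandit feedback (Huang et al., 2021).

## 3 Methodology

### 3.1 Notation and setup

Let $Q\in\mathbb R^{d\times K}$ be a known orthonormal basis, fixed throughout the window. Let $G_1,\dots,G_T\in\mathbb R^{p\times d}$ be nonzero minibatch gradients, and let $1\le r\le K$. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_2$ for the spectral norm, and set $\cos(0,G)=0$. A *standard* random vector or matrix has independent $\mathcal N(0,1)$ entries. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\varepsilon$.

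**Assumption 1 (Shared structure in the maintained subspace).** Some subspace of $\operatorname{span}(Q)$ of dimension at most $r$, with projector $P_\star$, satisfies

$$
\frac1T\sum_{t=1}^T\frac{\|G_t(I-P_\star)\|_F^2}{\|G_t\|_F^2}\le\varepsilon^2 .
$$

Assumptions 1–2 of Xie et al. imply this with $\varepsilon=\varepsilon_{\rm sub}+\varepsilon_{\rm act}+\varepsilon_{\rm trk}$. In their notation,

$$
G-GP_{U^\star}P_Q=G(I-P_{U^\star})+GP_{U^\star}(I-P_{V^\star})+GP_{U^\star}(P_{V^\star}-P_Q),
$$

and the rows of $GP_{U^\star}P_Q$ lie in $P_Q\operatorname{span}(U^\star)$.

At step $t$, a *method* makes at most $N$ queries $Z\mapsto\langle G_t,Z\rangle$ and then outputs $\widehat G_t$. It may randomize, adapt every query, and remember everything. These queries are the small-perturbation limit of loss differences, as in the alignment analyses of AGZO and AIM-ZO. Define

$$
J^\star=\sup_{\text{methods}}\ \inf_{(G_t)\text{ satisfying Assumption 1}}\ \frac1T\sum_{t=1}^T\mathbb E\max\{\cos(\widehat G_t,G_t),0\}^2 .
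$$

### 3.2 Learning a direction from loss feedback

Set $N'=\lfloor N/13\rfloor$, $n=\min(N',K)$, $\ell=\min(n,r)$ and $\nu=\lfloor\sqrt\ell\rfloor$. Write

$$
\bar G_t=G_tQ/\|G_t\|_F,\qquad A_t=\bar G_t^\top\bar G_t .
$$

Each step begins with five standard queries. We divide all later answers by the square root of one third of the sum of the five squared answers. One rank-one query then returns $x^\top\widetilde G_tz$ for any chosen $x,z$, where

$$
\widetilde G_t=\sqrt{w_t}\,\bar G_t,\qquad w_t\sim3/\chi_5^2,\qquad \mathbb Ew_t=1,\qquad\mathbb Ew_t^2=3 .
$$

Let $D_t=n^{-1}\sum_{j\le n}z_{t,j}z_{t,j}^\top$ with standard $z_{t,j}\in\mathbb R^K$. For a known vector $a$, computing $D_t\widetilde G_t^\top a$ costs $n$ queries.

**Algorithm 1.** All of $g,B,a_t,a_t',\Theta_t,B_t$ below are independent and standard. Draw $g\in\mathbb R^K$ and $B\in\mathbb R^{K\times\ell}$ once, and set $b_0=0$. Choose one of the following rules uniformly at random and keep it for the window.

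- **Rule 0 (random).** Draw a standard $b_t\in\mathbb R^K$.
- **Rule 1 (current step).** Set $b_t=D_t\widetilde G_t^\top a_t$.
- **Rule 2 (one accumulated direction).** Let $Y_t=\Theta_t\widetilde G_t$ with $\Theta_t\in\mathbb R^{n\times p}$, and let $F_t=Y_t^\top Y_t/n$. Set $b_t=b_{t-1}+D_tF_tg$.
- **Rule 3 (one filtered direction).** Proceed as in Rule 2, but with $\Theta_t\in\mathbb R^{\nu\times p}$, $B_t\in\mathbb R^{K\times5\nu}$ and
$$
F_t=\frac1\nu\,Y_t^\top\Big(I+\frac{Y_tB_tB_t^\top Y_t^\top}{5\nu}\Big)^{-1}Y_t .
$$
- **Rule 4 (several accumulated directions).** Let $x_t=\widetilde G_t^\top a_t$ and set
$$
b_t=\Big[\sum_{\tau\le t}(D_\tau x_\tau)(B^\top x_\tau)^\top\Big]B^\top\widetilde G_t^\top a_t' .
$$

At the end of each step, draw a uniformly random orthonormal family $u_1,\dots,u_{N'}\in\mathbb R^p$. Query the matrices $u_i(Qb_t)^\top$, and output the projection of $G_t$ onto their span.

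The matrices $Y_t$ and $F_t$ are never formed. Rule 3 measures $Y_tB_t$ and $Y_tg$ and then applies $D_t$, at cost $5\nu^2+\nu+n\le7n$. The other rules cost at most $3n$. A step therefore uses at most $5+7n+N'\le N$ queries. The state kept between steps has $O(K\ell)$ entries.

## 4 Analysis

### 4.1 The minimax alignment

The reference point is AIM-ZO's leave-one-out estimator with Gaussian coefficients and all $K$ columns active. Centering its $N$ perturbations is equivalent to using $N-1$ independent ones. Its squared cosine is thus $\operatorname{tr}A_t$ times a $\mathrm{Beta}\big(\frac{N-1}2,\frac{pK-1}2\big)$ variable. The mean over the window is of order $N/(pK)$.

**Theorem 1 (Value of loss feedback).** Fix $\varepsilon\in(0,1)$. Let $1\le r\le K\le d$, $T\ge1$, $13\le N\le p$ and $m=\min(N,r)$. Then

$$
J^\star\asymp\frac N{pK}\,\Gamma,\qquad
\Gamma=\min\left\{\frac Kr,\;1+\frac{N\sqrt T}r+\frac{NT\sqrt m}{r^2}\right\}.
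$$

Algorithm 1 attains this order.

Appendix A proves the guarantee and Appendix B proves the impossibility bound. Until it reaches $K/r$, the gain has three regimes.

| Window length | Order of $\Gamma$ | Order of the rank of each hard gradient |
|---|---|---|
| $T\le r^2/N^2$ | $1$ | $N$ |
| $r^2/N^2\le T\le r^2/m$ | $N\sqrt T/r$ | $r/\sqrt T$ |
| $T\ge r^2/m$ | $NT\sqrt m/r^2$ | $\sqrt m$ |

The exponents come from the rank $s$ of the individual gradients. For random gradients of rank $s\le m$ near the shared subspace, and $N\le K$, we bound the gain by a constant times

$$
\gamma(s)=\underbrace{\frac Ns}_{\text{current step}}+\underbrace{\frac{NT}{r^2}\,s}_{\text{one learned direction}}+\underbrace{\frac{NT}{r^2}\,\frac ms}_{\text{choice among learned directions}} . \tag{1}
$$

High-rank gradients make a single useful direction easy to learn. Low-rank gradients let a method select among several weakly learned directions. The hardest rank balances these effects.

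**Activation tracking.** The hard instances can be realized with activations $H_t=Q^\top$ and linear losses $\langle G_t,W\rangle=\langle(G_tQ)^\top,H_tW^\top\rangle$. They satisfy Assumptions 1–4 of Xie et al. with no drift and $\varepsilon_{\rm act}=\varepsilon_{\rm trk}=0$. A loss evaluation at any perturbation scale is exactly one query. Neither better tracking nor a different finite-difference scheme avoids the bound.

**Longer runs.** For $r\ge2$, the impossibility bound persists over any number of consecutive windows, even if every sliding window satisfies Assumption 1 (Appendix B.6).

**Methods without activations.** A method that is given neither $Q$ nor the activations faces the case $K=d$. When $d/K$ is large, it reaches order $N/(pK)$ precisely when

$$
T\gtrsim\min\left\{\Big(\frac{dr}{KN}\Big)^2,\ \frac{dr^2}{KN\sqrt m}\right\}.
$$

### 4.2 Adapting widths and tail sampling

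A *column-sampling method* chooses a nonempty set $S$ of columns of $Q$ before each perturbation. It then queries a multiple of $RQ_S^\top$ or $ab^\top Q_S^\top$, with fresh standard $R,a,b$. Its estimate lies in the span of the current step's perturbations. This class contains AIM-ZO, for a fixed $Q$, with any adaptive choice of active width, shared width and tail distribution.

**Proposition 1 (Column sampling).** Let $p\ge2N+4$, and let $G_t=u\mathbf 1^\top Q^\top/\sqrt K$ for a unit vector $u$. Every column-sampling method satisfies $\mathbb E\cos^2(\widehat G_t,G_t)\le13N/(pK)$ at every step, even if it knows $G_t$.

This sequence has $r=1$, so Algorithm 1 gains a factor of order at least $\min(K,NT)$ on it. That gain comes from learning combinations of the columns.

### 4.3 Gradients that react to earlier queries

In training, later gradients depend on earlier perturbations. Assumption 1 permits such dependence, and it can remove the benefit of history.

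**Theorem 2 (Reactive gradients).** Fix $\varepsilon\in(0,1)$. There are $c,C>0$ such that the following holds whenever $13\le N\le\min(p,K)$ and $T\le cKr^2/(Nm)$. Some randomized environment chooses each $G_t$ using the queries of earlier steps so that, for every method, with probability at least $3/4$, Assumption 1 holds and

$$
\frac1T\sum_{t=1}^T|\cos(\widehat G_t,G_t)|\le C\sqrt{\frac N{pK}\Big(1+\frac Nr\Big)} .
$$

For $N\le r$, Gaussian sampling in the maintained subspace is therefore optimal up to constants throughout this range. At the upper end of the range, Theorem 1 already gives the full gain $K/r$ on sequences chosen in advance. Appendix C proves Proposition 1 and Theorem 2.

## 5 Conclusion

We determined the worst-case value of loss feedback under the windowed structure assumed by AIM-ZO, for one layer with a fixed basis. Loss feedback can recover the factor $K/r$ that activations leave unused, at the rate given by Theorem 1. Column reweighting cannot do so, and reactive gradients delay the gain.

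The results concern alignment, not convergence rates or downstream accuracy. The constants are not optimized, and Algorithm 1 has not been tested empirically. Our impossibility proof needs $\varepsilon>0$. We also do not show that the window threshold in Theorem 2 is sharp.

## Appendix A. Alignment of Algorithm 1

### A.1 Reduction to a Rayleigh quotient

The output is a projection of $G_t$, so its cosine is nonnegative. Given $b_t$, its expected squared cosine is $(N'/p)\,b_t^\top A_tb_t/\|b_t\|^2$, with $0/0=0$. Let

$$
\rho_j=\frac1T\sum_t\mathbb E\,\frac{b_t^\top A_tb_t}{\|b_t\|^2}\qquad\text{under Rule }j .
$$

Each rule is chosen with probability $1/5$, so it suffices to prove $\max_j\rho_j\gtrsim\Gamma/K$.

Put $S_t=\sum_{\tau\le t}A_\tau$ and $\Phi=\|S_T\|_F^2$. We have $\operatorname{tr}A_t\le1$. Assumption 1 gives $\langle S_T,Q^\top P_\star Q\rangle\ge(1-\varepsilon^2)T$, and hence

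$$
\Phi\ge(1-\varepsilon^2)^2\,T^2/r. \tag{2}
$$

For any positive semidefinite (PSD) matrices $E_1,\dots,E_T$, expanding the square gives

$$
\tfrac12\Big\|\sum_tE_t\Big\|_F^2\le\sum_t\Big\langle E_t,\sum_{\tau\le t}E_\tau\Big\rangle\le\Big\|\sum_tE_t\Big\|_F^2. \tag{3}
$$

If $D$ is the average of $j$ independent matrices $zz^\top$ with standard $z$, and $A$ is symmetric, then

$$
\mathbb ED=I,\qquad\mathbb E[DAD]=(1+1/j)A+(\operatorname{tr}A/j)I. \tag{4}
$$

In particular, $\mathbb ED_t^2\preceq(3K/n)I$, since $n\le K$.

**Lemma 1.** Let $A$ be PSD, let $L$ be a random matrix, and let $b=Lg$ with $g$ standard and independent of $L$. Then

$$
\mathbb E\,\frac{b^\top Ab}{\|b\|^2}\ge\frac{\|A^{1/2}\,\mathbb EL\|_F^2}{3\,\mathbb E\|L\|_F^2}.
$$

*Proof.* Put $x=\|A^{1/2}(\mathbb EL)g\|^2$ and $y=\mathbb E[\|b\|^2\mid g]$. By Jensen and Cauchy–Schwarz, the quotient has conditional mean at least $x/y$. Cauchy–Schwarz also gives $\mathbb E[x/y]\ge(\mathbb Ex)^2/\mathbb E[xy]$. Both $x$ and $y$ are PSD quadratic forms in $g$, so $\mathbb E[xy]\le3\,\mathbb Ex\,\mathbb Ey$. ∎

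### A.2 One accumulated direction

Consider Rule 2 or 3. Write

$$
\bar F_t=\mathbb EF_t,\qquad \bar S_t=\sum_{\tau\le t}\bar F_\tau,\qquad \Psi=\|\bar S_T\|_F^2,\qquad \phi=\frac1T\sum_t\mathbb E\|F_t\|_F^2 .
$$

We claim that

$$
0\preceq\bar F_t\preceq A_t\ \text{ for all } t\ \text{ and }\ \Psi\gtrsim T^2/r\quad\Longrightarrow\quad\rho\gtrsim\min\Big\{\frac1r,\frac{nT}{Kr^2\phi}\Big\}. \tag{5}
$$

Apply Lemma 1 to $L=\sum_{\tau\le t}D_\tau F_\tau$. Its summands are independent, so $\mathbb EL=\bar S_t$ and $\mathbb E\|L\|_F^2\le\Psi+3KT\phi/n$. Moreover,

$$
\operatorname{tr}(A_t\bar S_t^2)\ge\langle A_t,\bar S_t\rangle^2\ge\langle\bar F_t,\bar S_t\rangle^2 .
$$

By (3), the average of the last quantity is at least $(\Psi/2T)^2$. Therefore $\rho\gtrsim\min\{\Psi/T^2,\ n\Psi^2/(KT^3\phi)\}$, which proves (5).

Let $\alpha=T^{-1}\sum_t\operatorname{tr}A_t^2$. Rule 0 gives $\rho_0\ge(1-\varepsilon^2)/K$. Lemma 1 with $L=D_t\bar G_t^\top$ gives $\rho_1\ge n\alpha/(9K)$. Under Rule 2, $\bar F_t=A_t$, and (4) gives $\phi\le6(\alpha+1/n)$. Thus

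$$
\max(\rho_0,\rho_1)\gtrsim\frac{1+n\alpha}K,\qquad
\rho_2\gtrsim\min\Big\{\frac1r,\frac{n^2T}{Kr^2(1+n\alpha)}\Big\}.
$$

The two expressions involving $\alpha$ have geometric mean $n\sqrt T/(Kr)$. Hence

$$
\max(\rho_0,\rho_1,\rho_2)\gtrsim\min\Big\{\frac1r,\ \frac1K+\frac{n\sqrt T}{Kr}\Big\}. \tag{6}
$$

### A.3 Small eigenvalues

Split $A_t=A_t^{\rm lo}+A_t^{\rm hi}$ spectrally, with the eigenvalues at most $1/\nu$ in the first part. Then $\operatorname{rank}A_t^{\rm hi}\le\nu$. Let $S_t^{\rm lo}$ and $S_t^{\rm hi}$ be the partial sums. At least one of $\|S_T^{\rm lo}\|_F^2$ and $\|S_T^{\rm hi}\|_F^2$ is at least $\Phi/4$.

**Lemma 2.** Under Rule 3, $cA_t^{\rm lo}\preceq\bar F_t\preceq A_t$ and $\mathbb E\|F_t\|_F^2\le11/\nu$.

*Proof.* Drop the index $t$. The upper bound on $\bar F$ follows from $F\preceq Y^\top Y/\nu$.

For the lower bound, let $Y_0=\Theta\bar G$ and $M=I+Y_0Y_0^\top$. We use operator convexity of the inverse to average over $B_t$, and then the inequality $w/(1+wx)\ge\min(w,1)/(1+x)$. This gives

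$$
\bar F\succeq\nu^{-1}\,\mathbb E\min(w,1)\ \mathbb E[Y_0^\top M^{-1}Y_0].
$$

In an eigenbasis of $A$, the columns $y_j$ of $Y_0$ are independent with laws $\mathcal N(0,\lambda_jI_\nu)$. The last expectation is diagonal by sign symmetry. If $0<\lambda_j\le1/\nu$, two applications of Cauchy–Schwarz give

$$
\mathbb E\,y_j^\top M^{-1}y_j\ge\frac{(\mathbb E\|y_j\|^2)^2}{\mathbb E\,y_j^\top My_j}\ge\frac{\lambda_j\nu}{2+\lambda_j(\nu+2)}\ge\frac{\lambda_j\nu}5 .
$$

For the second moment, take a thin SVD $Y=O_1\Sigma O^\top$ of rank $j\le\nu$. Given $Y$, the matrix $\mathcal W=O^\top B_tB_t^\top O$ is a $j\times j$ Wishart matrix with $5\nu$ degrees of freedom. Also

$$
F=\nu^{-1}O\big(\Sigma^{-2}+\mathcal W/(5\nu)\big)^{-1}O^\top\preceq5\,O\mathcal W^{-1}O^\top .
$$

The inverse Wishart formula (von Rosen, 1988) finishes the proof:

$$
\mathbb E\operatorname{tr}\mathcal W^{-2}=\frac{j(5\nu-1)}{(5\nu-j)(5\nu-j-1)(5\nu-j-3)}\le\frac5{12\nu}.\qquad∎
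$$

If $\|S_T^{\rm lo}\|_F^2\ge\Phi/4$, then (2), (5) and Lemma 2 give

$$
\rho_3\gtrsim\min\Big\{\frac1r,\frac{nT\sqrt\ell}{Kr^2}\Big\}. \tag{7}
$$

### A.4 Large eigenvalues

Suppose instead that $\|S_T^{\rm hi}\|_F^2\ge\Phi/4$. Up to a positive scalar, Rule 4 has $b_t=L_ta_t'$, where

$$
L_t=M_t\,\frac{BB^\top}\ell\,\bar G_t^\top,\qquad M_t=\sum_{\tau\le t}D_\tau x_\tau x_\tau^\top,\qquad\mathbb EL_t=S_t\bar G_t^\top .
$$

Put $\sigma_t=\langle A_t^{\rm hi},S_t^{\rm hi}\rangle$. By (3), $\sum_t\sigma_t\ge\Phi/8$. The function $\operatorname{tr}(ASAS)$ is monotone in each PSD argument, so

$$
\|A_t^{1/2}\,\mathbb EL_t\|_F^2=\operatorname{tr}(A_tS_tA_tS_t)\ge\operatorname{tr}\big((A_t^{\rm hi}S_t^{\rm hi})^2\big)\ge\sigma_t^2/\nu .
$$

We have $\mathbb E[\|x_\tau\|^2x_\tau x_\tau^\top]=3(A_\tau\operatorname{tr}A_\tau+2A_\tau^2)\preceq9A_\tau$. Hence $\mathbb E[M_t^\top M_t]\preceq S_t^2+27(K/n)S_t$, and (4) gives

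$$
y_t:=\mathbb E\|L_t\|_F^2\le\big\langle S_t^2+27(K/n)S_t,\ 2A_t+I/\ell\big\rangle .
$$

Using $S_t^2\preceq\Phi^{1/2}S_t$, $\operatorname{tr}S_t\le T$ and (3), we obtain

$$
\sum_ty_t\lesssim\Phi^{3/2}+\frac{T\Phi}\ell+\frac{K\Phi}n+\frac{KT^2}{n\ell}.
$$

Lemma 1, Cauchy–Schwarz and (2) now yield

$$
\rho_4\ge\frac{(\sum_t\sigma_t)^2}{3T\nu\sum_ty_t}\gtrsim\min\Big\{\frac1{\nu\sqrt r},\ \frac\ell{\nu r},\ \frac{nT}{Kr\nu},\ \frac{n\ell T}{Kr^2\nu}\Big\}.
$$

Since $\nu\le\sqrt\ell\le\sqrt r$, the bound (7) holds for $\rho_4$.

If $n=K$, then (6) already gives order $1/r\ge\Gamma/K$. Otherwise $n\ge N/26$ and $\ell\ge m/26$, and (6) and (7) together give $\max_j\rho_j\gtrsim\Gamma/K$. This proves the guarantee in Theorem 1. ∎

## Appendix B. The Impossibility Bound

The input distributions below do not depend on the method. We may therefore fix the method's random seed.

### B.1 Gaussian tools

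We use standard tail and moment bounds for $\chi^2$ variables and for spectral norms of Gaussian matrices. We also use four published results. Here $V$ is standard, $\mathcal X$ is any observation, and $\mathrm I$ denotes mutual information.

**(F1)** If $\mathcal X$ has a smooth positive likelihood, then $\mathrm I(V;\mathcal X)\le\frac12\mathbb E\|\nabla_V\log p(\mathcal X\mid V)\|_F^2$. This is the Gaussian log-Sobolev inequality (Gross, 1975) applied to each posterior.

**(F2)** One can construct, from $(V,\mathcal X)$ and fresh randomness, a standard $V'$ independent of $\mathcal X$ with $\mathbb E\|V-V'\|_F^2\le2\,\mathrm I(V;\mathcal X)$. This is the transportation inequality of Talagrand (1996) applied to each posterior.

**(F3)** For standard $\Omega\in\mathbb R^{r\times s}$ and fixed $\Delta\in\mathbb R^{K\times r}$, let

$$
\mathfrak d=\sup_{\|x\|\le1}\big|\,\|\Omega^\top\Delta^\top x\|-\sqrt s\,\|\Delta^\top x\|\,\big| .
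$$

Then $\mathbb E\mathfrak d\le C\|\Delta\|_F$ by the matrix deviation inequality (Liaw et al., 2017). Since $\mathfrak d$ is $\|\Delta\|_2$-Lipschitz in $\Omega$, also $\mathbb E\mathfrak d^2\le C\|\Delta\|_F^2$.

**(F4)** A nonzero, nonnegative polynomial $f$ of degree at most six in standard variables satisfies $\Pr(f\le x\,\mathbb Ef)\le Cx^{1/6}$, with $C$ absolute (Carbery and Wright, 2001).

**Lemma 3.** Let $g$ be standard and independent of some side information. Make $M$ adaptive linear measurements of $g$, and let $\Pi$ project onto the span of the measurement vectors.

1. Given the side information and the answers, $g\sim\mathcal N(\Pi g,I-\Pi)$. Also, $\|\Pi g\|^2$ is stochastically dominated by $\chi_M^2$.
2. Suppose $g$ is a matrix with $s$ columns, and $X$ is determined by the side information and the answers, with $\|X\|_F\le1$. Then $\|Xg\|_F$ has $L^q$ norm at most $C_q(\sqrt M+\sqrt s)$.

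*Proof.* Orthonormalize the measurement vectors in order. By induction, each new answer is a fresh $\mathcal N(0,1)$ variable, and the unmeasured component remains standard. This proves part 1.

For part 2, the conditional mean contributes at most $\|\Pi g\|$. The remainder is a conditionally centered Gaussian with covariance at most $I$. Its image under $X$ has second moment at most $s$, and all moments of a Gaussian norm are comparable. ∎

**The cap $K/r$.** Let $G_t=U_tQ_r^\top$, where the $U_t\in\mathbb R^{p\times r}$ are independent and standard, and $Q_r$ consists of $r$ columns of $Q$. Treat the output as one more measurement. Then $\cos^2\le\chi/\|U_t\|_F^2$ with $\chi$ dominated by $\chi_{N+1}^2$. Cauchy–Schwarz gives $J^\star\lesssim N/(pr)$.

If $N>K$, then $\Gamma=K/r$ and we are done. From now on, $13\le N\le\min(p,K)$.

### B.2 The hard distribution

Fix an integer $1\le s\le m$. Let $\delta\in(0,1)$ be a constant depending only on $\varepsilon$, chosen below. Draw independent standard matrices

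$$
V\in\mathbb R^{K\times r},\qquad U_t\in\mathbb R^{p\times s},\qquad\Omega_t\in\mathbb R^{r\times s},\qquad\Xi_t\in\mathbb R^{K\times s},
$$

and set

$$
G_t=U_tR_t^\top Q^\top,\qquad R_t=r^{-1/2}(I-P_t)V\Omega_t+\delta\,\Xi_t. \tag{8}
$$

For Theorem 1 we take $P_t=0$. Lemmas 4–6 allow any projector $P_t$ determined by the earlier records, which we now define.

Given $U_t$, each query is a linear measurement of $R_t$. We orthonormalize these measurements within the step. Whenever a query is redundant or unused, we measure a new orthonormal direction instead. This gives orthonormal $Z_{t,1},\dots,Z_{t,N}\in\mathbb R^{K\times s}$ and answers $y_{t,i}=\langle Z_{t,i},R_t\rangle$.

The *record* of step $t$ is $(U_t,y_t)$. The *full record* also includes $\Omega_t$. The records through step $t$ determine

$$
X_t=\widehat G_tQ/\|\widehat G_t\|_F,
$$

which we set to zero if $\widehat G_t=0$. Note that $\|X_t\|_F\le1$.

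**Lemma 4 (Residual).** Let $P_\star$ project onto $\operatorname{span}(QV)$, and let $\beta=\delta^2+\mathbb E\|P_tV\|_F^2/(Kr)$. For an absolute constant $C_0$,

$$
\mathbb E\,\frac{\|G_t(I-P_\star)\|_F^2}{\|G_t\|_F^2}\le C_0\,\beta^{1/7}.
$$

*Proof.* Let $G^0=r^{-1/2}U_t\Omega_t^\top V^\top Q^\top$, so that $G^0P_\star=G^0$. The ratio is at most the squared sine of the angle between $G_t$ and $G^0$. This is at most $\min\{1,\|G_t-G^0\|_F^2/\|G^0\|_F^2\}$.

Here $\mathbb E\|G^0\|_F^2=pKs$ and $\mathbb E\|G_t-G^0\|_F^2=\beta pKs$. By (F4), the expected ratio is at most $Cx^{1/6}+\beta/x$ for every $x>0$. Take $x=\beta^{6/7}$. ∎

We fix $\delta$ so that $C_0(2\delta^2)^{1/7}\le\varepsilon^2/8$. If $\beta\le2\delta^2$ at every step, Markov's inequality shows that Assumption 1 holds with probability at least $7/8$.

**Lemma 5 (Removing the left factor).** There is a random variable $\zeta_t\ge0$ with $\mathbb E\zeta_t^2\le C$ and $\Pr(\zeta_t>C)\le3e^{-cN}$ such that

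$$
\cos^2(\widehat G_t,G_t)\le\zeta_t\,\frac N{pKs}\,\|X_tR_t\|_F^2 .
$$

*Proof.* Apply Lemma 3 to $U_t$, with all the other Gaussian matrices as side information. Use $X_tR_t$ as an extra measurement. This gives $\langle X_tR_t,U_t\rangle^2\le\chi\|X_tR_t\|_F^2$, with $\chi$ dominated by $\chi_{N+1}^2$. The displayed inequality follows with

$$
\zeta_t=\frac\chi N\cdot\frac{p\|R_t\|_F^2}{\|G_t\|_F^2}\cdot\frac{Ks}{\|R_t\|_F^2}.
$$

Given $R_t$, the ratio $\|G_t\|_F^2/\|R_t\|_F^2$ is a convex combination of $\chi_p^2$ variables. By Jensen, its inverse moments and Laplace transform are at most those of $\chi_p^2$. Given the matrices other than $\Xi_t$, the variable $\|R_t\|_F^2/\delta^2$ is a noncentral $\chi_{Ks}^2$, which dominates the central one.

Since $p,Ks\ge N\ge13$, each of the three factors is bounded in $L^6$. Each also exceeds a suitable constant with probability at most $e^{-cN}$. Hölder's inequality and a union bound finish the proof. ∎

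### B.3 Total information

**Lemma 6.** Consider any adaptively generated sequence of $j$ records and $j'$ full records, each using fresh $(U,\Omega,\Xi)$. Its mutual information with $V$ is at most $CN(jm/r+j')$.

*Proof.* Given $V$, the conditional scores of successive records are martingale differences. By (F1), it suffices to bound their mean squared norms separately. We drop the step index and condition on the past throughout.

Given $V,\Omega,U$ and the earlier answers, $y_i$ is Gaussian with mean $r^{-1/2}\langle Z_i,(I-P)V\Omega\rangle$ and variance $\delta^2$. The score of a full record is therefore

$$
\frac{I-P}{\delta\sqrt r}\Big(\sum_i\langle Z_i,\Xi\rangle Z_i\Big)\Omega^\top
=\frac{I-P}{\delta\sqrt r}\,\mathbb E[\Xi\Omega^\top\mid V,\text{full record}].
$$

The coefficients $\langle Z_i,\Xi\rangle$ are independent standard variables, independent of $\Omega$. So the mean squared norm is at most $N\,\mathbb E\|\Omega\|_2^2/(\delta^2r)\le CN$.

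The score of an ordinary record is the conditional expectation of this score given $V$ and that record. It obeys the same bound by Jensen.

For a second bound, apply Lemma 3 to the pair $(\Xi,\Omega)$, given $V$ and $U$. Let $(\widehat\Xi,\widehat\Omega)$ be its conditional mean, and let $(\Xi^{(i)},\Omega^{(i)})_{i\le N}$ be an orthonormal basis of the measured span. Then

$$
\mathbb E[\Xi\Omega^\top\mid V,\text{record}]=\widehat\Xi\,\widehat\Omega^\top-\sum_i\Xi^{(i)}\Omega^{(i)\top}.
$$

Its Frobenius norm is at most $(\chi+N)/2$, where $\chi=\|\widehat\Xi\|_F^2+\|\widehat\Omega\|_F^2$ is dominated by $\chi_N^2$. The score of an ordinary record thus has mean squared norm at most $C\min(N,N^2/r)=CNm/r$. ∎

### B.4 Information about one direction

In the rest of Appendix B, $P_t=0$. We fix $t$ and write $X=X_t$ and $\Omega=\Omega_t$.

**Lemma 7.** For each fixed $q$, the $L^q$ norm of $\|XV\|_F^2$ is at most $C_q(r+N+NTs/r)$.

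*Proof.* Give all $U_\tau$ and $\Omega_\tau$ as side information, and apply Lemma 3 to $(V,\Xi_1,\dots,\Xi_t)$. The measurement vector $a_{\tau,i}$ has $V$-component $Z_{\tau,i}\Omega_\tau^\top/\sqrt r$ and $\Xi_\tau$-component $\delta Z_{\tau,i}$. The Gram matrix of these vectors is at least $\delta^2I$. Hence

$$
\Pi\preceq\delta^{-2}\sum_{\tau,i} a_{\tau,i}a_{\tau,i}^\top .
$$

Let $\widehat V$ be the posterior mean. For a fixed unit $v\in\mathbb R^r$, the posterior of $Vv$ is $\mathcal N(\widehat Vv,\Sigma)$, where $\Sigma\preceq I$ and

$$
\operatorname{tr}(I-\Sigma)\le\frac1{\delta^2r}\sum_{\tau,i}\|Z_{\tau,i}\Omega_\tau^\top v\|^2\le\mu:=\frac N{\delta^2r}\big\|[\Omega_1,\dots,\Omega_T]\big\|_2^2 .
$$

The prior mean of $e^{\|Vv\|^2/4}$ is $2^{K/2}$. Its posterior mean is

$$
2^{K/2}\det(2I-\Sigma)^{-1/2}\exp\Big(\tfrac14(\widehat Vv)^\top(I-\Sigma/2)^{-1}\widehat Vv\Big)\ge2^{K/2}e^{-\mu/2}e^{\|\widehat Vv\|^2/4}.
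$$

Given the side information, it follows that $\mathbb Ee^{\|\widehat Vv\|^2/4}\le e^{\mu/2}$. Summing over a $1/2$-net of the unit sphere of size at most $5^r$ gives

$$
\mathbb Ee^{\|\widehat V\|_2^2/16}\le5^re^{\mu/2}.
$$

So $\|\widehat V\|_2^2$ has conditional $L^q$ norm at most $C_q(r+\mu)$. The $L^q$ norm of $\mu$ is at most $C_qN(r+Ts)/r$.

Finally, $\|X\widehat V\|_F\le\|\widehat V\|_2$, while $X(V-\widehat V)$ is a conditionally centered Gaussian with second moment at most $r$. ∎

### B.5 Choosing among learned directions

The method chooses $X$ after partly observing $\Omega$. The next lemma bounds the benefit of this choice. Recall from (1) that

$$
rs\,\gamma(s)=rN+NT(s^2+m)/r .
$$

**Lemma 8.** Let $\mathcal E=\{\|\Omega\|_2\le3\sqrt r\}$. Then $\mathbb E\big[\|XV\Omega\|_F^2\mathbf 1_{\mathcal E}\big]\lesssim rs\,\gamma(s)$.

*Proof.* **Step 1: limiting the new information at step $t$.** Let $J=\lceil Tm/r\rceil$. Given $V$ and the first $t-1$ records, run step $t$ independently $J$ times, each time from the same state of the method. Call the resulting full records $\mathcal D_1,\dots,\mathcal D_J$.

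By Lemma 6, the past and these copies together carry information at most $CNJ$ about $V$. By the chain rule, there is an index $j$ such that $\mathcal P=(\text{past},\mathcal D_1,\dots,\mathcal D_{j-1})$ and $\mathcal D=\mathcal D_j$ satisfy

$$
\mathrm I(V;\mathcal D\mid\mathcal P)\lesssim N,\qquad\mathrm I(V;\mathcal P)\lesssim N+NTm/r .
$$

We regard copy $j$ as the actual step. This does not change the law of $(V,\Omega,X)$.

**Step 2: two couplings.** By (F2), we can write $V=V'+\Delta$, where $V'$ is standard and independent of $\mathcal P$, and

$$
\mathbb E\|\Delta\|_F^2\lesssim N+NTm/r .
$$

The construction uses only $(V,\mathcal P)$ and fresh randomness. Hence $\Omega$ is independent of $\Delta$. By data processing,

$$
\mathrm I(V';\mathcal P,\mathcal D)=\mathrm I(V';\mathcal D\mid\mathcal P)\le\mathrm I(V;\mathcal D\mid\mathcal P)\lesssim N .
$$

A second use of (F2) gives $V'=V''+\Delta'$, where $V''$ is standard and independent of $(\mathcal P,\mathcal D)$, and $\mathbb E\|\Delta'\|_F^2\lesssim N$. Both $X$ and $\Omega$ are functions of $(\mathcal P,\mathcal D)$. Therefore

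$$
\mathbb E\|XV''\|_F^2\le r,\qquad \mathbb E\|XV''\Omega\|_F^2\le rs .
$$

**Step 3: combining the bounds.** Applying the definition of $\mathfrak d$ in (F3) to each row of $X$ gives $\|X\Delta\Omega\|_F\le\sqrt s\|X\Delta\|_F+\mathfrak d$. Also $\Delta=V-V''-\Delta'$. On $\mathcal E$, it follows that

$$
\|XV\Omega\|_F\le\|XV''\Omega\|_F+3\sqrt r\|\Delta'\|_F+\sqrt s\big(\|XV\|_F+\|XV''\|_F+\|\Delta'\|_F\big)+\mathfrak d .
$$

Square, take expectations, and use (F3) and Lemma 7. The result is at most a constant times

$$
rs+rN+s(r+N+NTs/r)+N+NTm/r .
$$

Since $s\le\min(N,r)$, this is $O(rs\,\gamma(s))$. ∎

### B.6 Proof of the impossibility bound in Theorem 1

Let $Y=\|XR_t\|_F^2$. Lemma 3 applied to $\Xi_t$ bounds every fixed $L^q$ norm of $\|X\Xi_t\|_F$ by $C_q\sqrt N$. With Lemma 8, this gives $\mathbb E[Y\mathbf 1_{\mathcal E}]\lesssim s\gamma(s)$.

We also need a rough higher moment of $Y$. Put $X'=XV/\|XV\|_F$, or $X'=0$ if $XV=0$. Lemma 3 applied to $\Omega$, together with $\|X'\Omega\|_F\le\|\Omega\|_2$, gives

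$$
\big(\mathbb E\|X'\Omega\|_F^q\big)^{1/q}\le C_q\min(\sqrt N,\sqrt r)=C_q\sqrt m. \tag{9}
$$

By Lemma 7 and Hölder's inequality,

$$
(\mathbb EY^4)^{1/4}\lesssim N+\frac mr\Big(r+N+\frac{NTs}r\Big)\lesssim ms\,\gamma(s).
$$

The probability that $\mathcal E$ fails or $\zeta_t>C$ is at most $e^{-r/2}+3e^{-cN}\le4e^{-cm}$. On that event, apply Hölder with exponents $(2,4,4)$. We obtain

$$
\mathbb E[\zeta_tY]\lesssim s\gamma(s)\big(1+me^{-cm/4}\big)\lesssim s\gamma(s).
$$

By Lemma 5, $\mathbb E\cos^2(\widehat G_t,G_t)\lesssim N\gamma(s)/(pK)$ at every step.

By Lemma 4, conditioning the distribution on Assumption 1 increases this expectation by a factor of at most $8/7$. Hence

$$
J^\star\lesssim\frac N{pK}\,\gamma(s)\qquad\text{for every integer }1\le s\le m .
$$

It remains to choose $s$. Let $s_0=\max(\sqrt m,\,r/\sqrt T)$.

- If $s_0\le m$, take $s=\lceil s_0\rceil\le2s_0$. Then $\gamma(s)\le3N\sqrt T/r+3NT\sqrt m/r^2$.
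- If $s_0>m$, then $r/\sqrt T>m$. This forces $m=N$ and $N^2T<r^2$. Taking $s=N$ gives $\gamma(s)\le3$.

Together with the cap from B.1, this proves Theorem 1. ∎

**Longer runs.** For $r\ge2$, concatenate independent hard windows with parameters $\lfloor r/2\rfloor$ and $\varepsilon/\sqrt2$. A sliding window meets at most two blocks, so it satisfies Assumption 1 with parameters $r$ and $\varepsilon$. Within each block, the earlier blocks act only as a random seed. Replacing $r$ by $\lfloor r/2\rfloor$ changes $\Gamma$ by at most a constant factor.

## Appendix C. Column Sampling and Reactive Gradients

### C.1 Proof of Proposition 1

Fix a step and write $G=G_t$, so that $\|G\|_F=1$. Let $\Pi_i$ project onto the span of the first $i$ perturbations of the step. Then $\cos^2(\widehat G_t,G)\le\|\Pi_NG\|_F^2$.

Condition on the past and on $S$, and also on $b$ in the rank-one case. Up to scale, the next perturbation $Z$ is standard in a subspace $\mathcal S$ of dimension $pj$. Here $j=|S|$ in the dense case and $j=1$ in the rank-one case. In both cases, the squared projection of $G$ onto $\mathcal S$ has mean $j/K$, where the mean is over $b$ if it is present.

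The next perturbation increases $\|\Pi_iG\|_F^2$ by

$$
\frac{\langle(I-\Pi_i)G,Z\rangle^2}{\|(I-\Pi_i)Z\|_F^2}.
$$

Consider the part of $\mathcal S$ orthogonal to both $G$ and the range of $\Pi_i$. Its dimension is at least $pj-N$. The squared component of $Z$ in it is independent of the numerator and is at most the denominator. The expected increase is therefore at most

$$
\frac{2j/K+2\|\Pi_iG\|_F^2}{pj-N-2}\le\frac4p\Big(\frac1K+\|\Pi_iG\|_F^2\Big).
$$

Iterating gives $\mathbb E\|\Pi_NG\|_F^2\le(e^{4N/p}-1)/K$. Since $4N/p\le2$, this is at most $13N/(pK)$. ∎

### C.2 Proof of Theorem 2

Use the distribution (8) with $s=m$ and $P_1=0$. After step $t$, form

$$
M_t=\mathbb E\big[(I-P_t)VV^\top(I-P_t)\,\big|\,\text{records through step }t\big].
$$

Let $P_{t+1}-P_t$ be the spectral projector of $M_t$ for eigenvalues above $4r$. Its range is orthogonal to that of $P_t$, so $P_{t+1}$ is a projector. Bayes' formula for $M_t$ involves only the realized queries, records and projectors. The same environment therefore works against every method.

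**Energy removed.** Let $e=\mathbb E\|P_{T+1}V\|_F^2$ and $k=\mathbb E\operatorname{rank}P_{T+1}$. Since $e=\sum_t\mathbb E\langle P_{t+1}-P_t,M_t\rangle$, we have

$$
e\ge4rk,\qquad\sum_t\mathbb E\|M_t\|_2\le4rT+e .
$$

Let $\mathrm I$ be the mutual information between $V$ and all the records. By (F2), $e\le2rk+4\,\mathrm I\le e/2+4\,\mathrm I$. Lemma 6 then gives

$$
e\lesssim NTm/r,\qquad\frac1T\sum_t\mathbb E\|M_t\|_2\lesssim r+N. \tag{10}
$$

If $T\le cKr^2/(Nm)$ with $c$ small enough, then $e\le\delta^2Kr$. By Lemma 4, Assumption 1 holds with probability at least $7/8$.

**Alignment.** We have $\mathbb E\|X_t(I-P_t)V\|_F^2\le\mathbb E\|M_t\|_2$. The bound (9) holds by the same proof when $X'$ is the normalization of $X_t(I-P_t)V$. The bound on $\|X_t\Xi_t\|_F$ from B.6 also remains valid. Lemma 5 and Hölder's inequality with exponents $(4,2,4)$ give

$$
\mathbb E|\cos(\widehat G_t,G_t)|\lesssim\sqrt{\frac N{pKm}}\left(\sqrt{\frac mr\,\mathbb E\|M_t\|_2}+\sqrt N\right).
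$$

Average over $t$, and use (10) and $N/m\le1+N/r$. The expected mean absolute cosine is at most $C\sqrt{N(1+N/r)/(pK)}$.

By Markov's inequality, the mean absolute cosine is at most eight times this bound with probability at least $7/8$. A union bound completes the proof. ∎
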